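# The Solution Sets of Graph-Continuous Homotopies of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

We determine which families of sets are the zero sets of a graph-continuous family of maximal monotone operators on a separable reflexive space $X$, with parameter in a metric space $T$. The zeros of an operator and its directions of escape to infinity form a convex cone in $X\times[0,\infty)$. If $T$ is finite-dimensional, or more generally has property C, a family of closed convex cones arises in this way if and only if it is weakly sequentially closed and no member is a linear subspace of finite codimension. For infinite-dimensional $X$ this criterion fails over the Hilbert cube. Every family that arises is also produced by gradients of convex functions. Finally, for infinite-dimensional $X$, the parameter sets on which the degree of an admissible homotopy can equal one are exactly the sets that are both $F_\sigma$ and $G_\delta$.

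*Keywords:* Maximal monotone operator, Graph-continuity, Continuation method, Topological degree, Inverse maximum theorem, Continuous selection.

## 1. Introduction

The continuation method solves an inclusion $0\in A_1(x)$ by joining $A_1$ to an operator with a known zero and following the sets $Z_t=A_t^{-1}(0)$. In finite dimension it rests on Brouwer's degree. Browder [6] constructed a degree for operators of monotone type in reflexive spaces. Attouch, Penot and Riahi [4], [5] proved continuation theorems for graph-continuous families of maximal monotone operators under compactness assumptions. Riahi [17] then defined a degree $\deg(A,\Omega,0)$ whenever $A$ is maximal monotone and $0\notin A(\partial\Omega)$. He asserted that it is invariant under all graph-continuous homotopies satisfying this boundary condition, and deduced a continuation theorem without compactness [17, Theorems 4.2(iii) and 4.5].

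These two assertions need a further hypothesis. On $\ell_2$, let $K$ be a compact, positive and injective linear operator, and take $b$ outside its range. Then $A_tx=Kx-tb$ has the single zero $0$ for $t=0$ and no zero for $t>0$. The proof in [17] requires a regularization threshold that is uniform in $t$, but finds one only for each fixed $t$. The usual remedy is to keep the sets $A_t(\partial\Omega)$ uniformly away from $0$ (see, for instance, [15, Definition 2.6]). We claim no novelty for this elementary example. It raises the question of what graph-continuity alone does imply about the sets $Z_t$.

In this paper we answer that question for separable reflexive $X$ and metric parameter spaces $T$. To each operator we attach a cone, which records its zeros and the directions in which zeros of nearby operators may escape. Along a graph-continuous family these cones obey two laws: they form a weakly closed family, and none of them is a linear subspace of finite codimension. Our main result, Theorem 4.1, says that **there is no other law** when $T$ has property C, in particular when $T\subset\mathbb R^m$. Some restriction on $T$ is necessary, since a further obstruction appears over the Hilbert cube when $\dim X=\infty$.

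For every metric $T$ we obtain explicit descriptions of the solution maps that have nonempty values, and of those that are locally bounded. In the locally bounded case the persistence of solutions is, apart from convexity and closedness, the only constraint in finite dimension. In infinite dimension nothing replaces it. We also find the optimal substitute for homotopy invariance: the degree is a Baire class one function of the parameter, and in infinite dimension every $\{0,1\}$-valued function of that class occurs.

The closest earlier results known to us are the inverse maximum theorems initiated by Komiya [11] and developed in [16], [2], [20] and [7]. They represent a given convex-valued correspondence as the set of maximizers of a continuous quasiconcave function. Several of them allow more general spaces than ours, but all require nonempty values, and most require compact ones. They therefore say nothing about the loss of solutions, which is the subject of continuation theory. Here the values may be empty or unbounded, and the objective functions are convex with Lipschitz gradient. The empty values are the source of the codimension condition and of the dependence on $T$.

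The paper is arranged as follows. Section 2 collects known facts. Section 3 shows that monotone operators, convex functions and finitely consistent linear inequalities produce the same cones (Theorem 3.3). Section 4 contains the characterization (Theorem 4.1) and its consequences for solution maps (Corollaries 4.3, 4.4) and for the degree (Theorem 4.7). Section 5 treats Mosco-continuous convex minimization, where the degree is equally irregular even for well-posed problems.

## 2. Notation and preliminaries

Throughout, $X\ne\{0\}$ is a real separable reflexive Banach space and $(T,d)$ is a metric space. As in [17], we renorm $X$ so that $X$ and $X^*$ are locally uniformly convex. The duality mapping $J$ is then a homeomorphism. Operators are identified with their graphs, $\rightharpoonup$ denotes weak convergence, and $r_+=\max(r,0)$.

When $\dim X=\infty$ we use two classical facts [12, Chapter 1]. First, $X$ contains a normalized basic sequence, which by reflexivity is weakly null and boundedly complete. Second, there is a biorthogonal system $(e_n,e_n^*)$ such that the $e_n$ span a dense subspace and the $e_n^*$ separate points.

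**Definition 2.1.** a) A *homotopy* is a graph-continuous family $(A_t)_{t\in T}$ of maximal monotone operators in $X\times X^*$. This means that, whenever $t_n\to t$, every point of $A_t$ is a strong limit of points of $A_{t_n}$. Its *solution map* is $Z_t=A_t^{-1}(0)$.

b) A family $(C_t)$ of subsets of a Banach space is *weakly closed* if $t_n\to t$, $z_n\in C_{t_n}$ and $z_n\rightharpoonup z$ imply $z\in C_t$.

The next lemma is standard (compare [3, Proposition 3.60]).

**Lemma 2.2.** *Let $(A_t)$ be a homotopy. For $u\in X$ let $(x_t(u),y_t(u))$ be the unique point $(x,y)\in A_t$ with $x+J^{-1}y=u$. This point depends continuously on $(t,u)$.*

**Proof.** Let $(t_n,u_n)\to(t,u)$, with corresponding points $(x_n,y_n)$ and $(x,y)$. Choose $(a_n,b_n)\in A_{t_n}$ converging to $(x,y)$. Then $r_n=u_n-a_n-J^{-1}b_n\to0$, and monotonicity gives
$$(\|y_n\|-\|b_n\|)^2\le\langle y_n-b_n,J^{-1}y_n-J^{-1}b_n\rangle\le\|y_n-b_n\|\,\|r_n\|.$$
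So $(y_n)$ is bounded and $\langle y_n-y,J^{-1}y_n-J^{-1}y\rangle\to0$. Local uniform convexity yields $y_n\to y$, and hence $x_n\to x$. □

Let $\Omega$ be bounded and open, and let $A$ be maximal monotone with $0\notin A(\partial\Omega)$. The degree of [17] is the limit, as $\lambda\searrow0$, of Browder's degree of $A_\lambda+\lambda J$, where $A_\lambda$ is the Yosida approximation. It is easily computed.

**Lemma 2.3.** *One has $\deg(A,\Omega,0)=1$ if $A$ has a zero in $\Omega$, and $\deg(A,\Omega,0)=0$ otherwise.*

**Proof.** The continuous, strictly monotone and coercive map $A_\lambda+\lambda J$ has exactly one zero $x_\lambda$. The affine deformation to $J-Jx_\lambda$ shows that its degree is $1$ if $x_\lambda\in\Omega$ and $0$ if $x_\lambda\notin\overline\Omega$.

Since $((1+\lambda^2)x_\lambda,-\lambda Jx_\lambda)\in A$, every weak sequential limit of $x_\lambda$ as $\lambda\to0$ is a zero of $A$. So $\|x_\lambda\|\to\infty$ if $A$ has no zero. Otherwise let $p$ be the zero of least norm. Monotonicity gives $\|x_\lambda\|\le\|p\|$, whence $x_\lambda\to p$ weakly, and then strongly. Finally, the convex set $A^{-1}(0)$ misses $\partial\Omega$, so it lies either in $\Omega$ or outside $\overline\Omega$. □

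**Theorem 2.4** (Michael [13, Lemma 5.2]). *Let $(P_t)_{t\in T}$ be nonempty closed convex subsets of a separable Banach space. Suppose that $\operatorname{dist}(\ell,P_{t_n})\to0$ whenever $t_n\to t$ and $\ell\in P_t$. Then there are continuous selections $g_1,g_2,\dots$ of $(P_t)$ such that $\{g_j(t)\}$ is dense in $P_t$ for every $t$.*

**Definition 2.5.** The space $T$ has *property C* if, for every sequence of open covers $\mathcal U_k$, there are families $\mathcal V_k$ of pairwise disjoint open sets such that each member of $\mathcal V_k$ lies in a member of $\mathcal U_k$ and $\bigcup_k\mathcal V_k$ covers $T$.

Every metric space of finite covering dimension has property C [1].

## 3. Solution cones and linear inequalities

Let $E=X\times\mathbb R$ with the maximum norm, and write $\hat x=(x,1)$. By a *cone* we always mean a nonempty closed convex cone contained in $X\times[0,\infty)$. A cone $\Gamma$ is determined by its two sections
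$$\Gamma^1=\{x:\hat x\in\Gamma\},\qquad \Gamma^0=\{v:(v,0)\in\Gamma\}.$$
If $C\subset X$ is nonempty, closed and convex, exactly one cone has $\Gamma^1=C$. It is the closure of $\{s\hat x:s>0,\ x\in C\}$, denoted by $\operatorname{cone}(C)$, and its section $\Gamma^0$ is the recession cone of $C$. This is the usual homogenization of convex analysis (see [18, Chapter 3]).

**Definition 3.1.** The *solution cone* of a maximal monotone operator $A$ is
$$\Gamma(A)=\{(p,s)\in X\times[0,\infty):\ \langle y,p-sx\rangle\le0\ \text{ for all }(x,y)\in A\}.$$

By maximality, $\Gamma(A)^1=A^{-1}(0)$. The section $\Gamma(A)^0$ is the polar cone of the range of $A$.

**Definition 3.2.** a) A *consistent system* is a sequence of continuous maps $\ell_j:T\to E^*$ such that, for each $t$ and $n$, the inequalities $\langle\ell_j(t),\hat x\rangle\le0$, $j\le n$, have a common solution $x\in X$. Its cones are
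$$\Gamma_t=\{z\in X\times[0,\infty):\ \langle\ell_j(t),z\rangle\le0\ \text{ for all }j\}.\tag{1}$$

b) A family of convex functions $f_t:X\to\mathbb R$ is *regular* if each $f_t$ has infimum $0$ and a $1$-Lipschitz Fréchet gradient, and if $t_n\to t$ implies that $f_{t_n}\to f_t$ and $\nabla f_{t_n}\to\nabla f_t$ uniformly on bounded sets.

**Theorem 3.3.** *For a family of cones $(\Gamma_t)_{t\in T}$ the following are equivalent:*

(a) *$\Gamma_t=\Gamma(A_t)$ for some homotopy $(A_t)$;*

(b) *$\Gamma_t=\Gamma(\nabla f_t)$ for some regular family $(f_t)$;*

(c) *the $\Gamma_t$ are the cones of a consistent system.*

**Proof.** Clearly (b) implies (a).

Assume (a). Let $(u_j)$ be dense in $X$, and put $x_j=x_t(u_j)$, $y_j=y_t(u_j)$ and
$$\ell_j(t)=(y_j,-\langle y_j,x_j\rangle).$$
By Lemma 2.2 the maps $\ell_j$ are continuous and the points $(x_j,y_j)$ are dense in $A_t$. Hence (1) holds.

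Consistency is a lemma of Minty [14] (see also [8]), whose proof we recall. The matrix $M_{ik}=\langle y_i,x_k-x_i\rangle$, $i,k\le n$, satisfies $M_{ik}+M_{ki}\le0$. So $\lambda^{\mathsf T}M\lambda\le0$ for every probability vector $\lambda$. The minimax theorem gives a probability vector $\mu$ with $M\mu\le0$, and $x=\sum_k\mu_kx_k$ solves the first $n$ inequalities. This proves (c).

Assume (c). A solution $x$ of the first $n$ inequalities at one parameter satisfies $\langle\ell_j(t),\hat x\rangle<1/n$, $j\le n$, at all nearby parameters. A partition of unity therefore gives continuous maps $q_n:T\to X$ with
$$\langle\ell_j(t),\hat q_n(t)\rangle<1/n\qquad(j\le n,\ t\in T).$$
Define
$$m_j(t)=\frac{2^{-j}\,\ell_j(t)}{(1+\|\ell_j(t)\|)\max_{k\le j}\|\hat q_k(t)\|},\qquad f_t(x)=\frac12\sum_{j\ge1}\langle m_j(t),\hat x\rangle_+^2 .$$
Each $m_j$ is continuous and $\|m_j(t)\|\le2^{-j}$. If $b_j(t)$ is the $X^*$-component of $m_j(t)$, then
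$$\nabla f_t(x)=\sum_{j\ge1}\langle m_j(t),\hat x\rangle_+\,b_j(t).$$
Both series converge uniformly on $T\times B$ for each bounded set $B$. This gives the required continuity in $t$. Moreover $f_t$ is convex, and its gradient has Lipschitz constant at most $\sum_j4^{-j}<1$.

By the choice of the weights, $\langle m_j(t),\hat q_n(t)\rangle$ is at most $2^{-j}/n$ for $j\le n$, and at most $2^{-j}$ for $j>n$. Hence $f_t(q_n(t))\le n^{-2}+4^{-n}$. Thus $\inf f_t=0$, even when the full system has no solution, and the family is regular. It follows that
$$\Gamma(\nabla f_t)^1=\{x:f_t(x)=0\}=\Gamma_t^1.$$

If $v\in\Gamma_t^0$, then $\langle b_j(t),v\rangle\le0$ for all $j$, so $\langle\nabla f_t(x),v\rangle\le0$ for all $x$. If $v\notin\Gamma_t^0$, then some $\langle b_j(t),v\rangle$ is positive. In that case $f_t(rv)\to\infty$ as $r\to\infty$, so $\langle\nabla f_t(rv),v\rangle>0$ for some $r$. Therefore $\Gamma(\nabla f_t)^0=\Gamma_t^0$, and (b) follows. □

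## 4. Realization of solution maps and of the degree

We now replace condition (c) by conditions that can be read off from the cones.

**Theorem 4.1.** *For a family of cones $(\Gamma_t)_{t\in T}$ consider the conditions*

(C1) *$(\Gamma_t)$ is weakly closed;*

(C2) *no $\Gamma_t$ is a linear subspace of finite codimension in $E$.*

*Then the following hold.*

(i) *The solution cones of every homotopy satisfy (C1) and (C2).*

(ii) *Suppose that (C1) and (C2) hold, and that either $T$ has property C or no $\Gamma_t$ is a linear subspace. Then $\Gamma_t=\Gamma(\nabla f_t)$ for a regular family $(f_t)$.*

(iii) *If $\dim X=\infty$ and $T=[-1,1]^{\mathbb N}$, some family satisfying (C1) and (C2) is not the family of solution cones of any homotopy.*

When $\dim X<\infty$, condition (C2) excludes all subspaces, so (ii) applies to every $T$.

The proof needs a selection that avoids a given set. The following lemma adapts an argument of Uspenskij [19]; see Gutev and Valov [10] for general results of this kind.

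**Lemma 4.2.** *Let $T$ have property C. Let $N\subset T\times E^*$ be closed, with fibres $N_t$. Let $\mathcal S$ be a nonempty convex set of continuous maps $T\to E^*$, and put $\mathcal S(t)=\{w(t):w\in\mathcal S\}$. Suppose that for each $t$ one of the following holds:*

(α) *$\mathcal S(t)\cap N_t=\emptyset$;*

(β) *the span of $N_t$ has finite dimension and the span of $\mathcal S(t)$ has infinite dimension.*

*Then there is a continuous map $w$ with $w(t)\in\mathcal S(t)\setminus N_t$ for all $t$.*

**Proof.** We construct locally finite open covers $\mathcal U_1,\mathcal U_2,\dots$ and maps $w_U\in\mathcal S$ for $U\in\mathcal U_k$. Members of different covers are regarded as distinct. We require that
$$\operatorname{conv}\{w_{U_1}(t),\dots,w_{U_m}(t)\}\cap N_t=\emptyset\tag{2}$$
whenever $U_1,\dots,U_m$ come from different covers and $t\in\overline U_1\cap\dots\cap\overline U_m$.

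Suppose that the covers of index less than $k$ have been constructed, and fix $t$. Let $\mathcal F$ be the finite set of their members whose closure contains $t$. In case (α) choose any $w^t\in\mathcal S$. In case (β) choose $w^t\in\mathcal S$ so that $w^t(t)$ lies outside the span of $N_t\cup\{w_U(t):U\in\mathcal F\}$.

Let $\mathcal G\subset\mathcal F$ contain at most one member of each cover. Then
$$\operatorname{conv}\big(\{w^t(t')\}\cup\{w_U(t'):U\in\mathcal G\}\big)\cap N_{t'}=\emptyset\tag{3}$$
holds at $t'=t$. In case (α) this follows from the convexity of $\mathcal S$. In case (β) it follows from the choice of $w^t$ for combinations in which $w^t$ has positive weight, and from (2) for the others.

Since $N$ is closed and simplices are compact, (3) holds for all such $\mathcal G$ and all $t'$ in a neighbourhood $W_t$ of $t$. Shrink $W_t$ so that it misses the closures of the earlier sets not in $\mathcal F$. Take a locally finite open cover $\mathcal U_k$ such that the closure of each member $U$ lies in some $W_t$, and put $w_U=w^t$ for that $t$. Then (2) is preserved.

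Now take families $\mathcal V_k$ as in Definition 2.5. For $V\in\mathcal V_k$ choose $U(V)\in\mathcal U_k$ containing $V$. Let $(\varphi_V)$ be a locally finite partition of unity with $\varphi_V=0$ outside $V$, and put $w=\sum_V\varphi_Vw_{U(V)}$. At each point at most one member of each $\mathcal V_k$ contributes, so (2) gives the conclusion. □

**Proof of Theorem 4.1.** (i) By Theorem 3.3 the cones have the form (1) for a consistent system. Condition (C1) follows at once.

Suppose that $\Gamma_t$ is a subspace with a finite-dimensional complement $F$. All the $\ell_j(t)$, and the last coordinate, vanish on $\Gamma_t$. The unit vectors of $F\cap(X\times[0,\infty))$ form a compact set disjoint from $\Gamma_t$. So for some $n$ this set is covered by the open half-spaces $\{\langle\ell_j(t),\cdot\rangle>0\}$, $j\le n$. Let $x$ solve the first $n$ inequalities, and let $z$ be the component of $\hat x$ in $F$. Then $z$ has last coordinate $1$ and $\langle\ell_j(t),z\rangle\le0$ for $j\le n$. The vector $z/\|z\|$ gives a contradiction.

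(ii) By Theorem 3.3 it suffices to find a consistent system with cones $\Gamma_t$. Let
$$P_t=\{\ell\in E^*:\langle\ell,z\rangle\le0\text{ for all }z\in\Gamma_t\}.$$
By duality,
$$\operatorname{dist}(\ell,P_t)=\max\{\langle\ell,z\rangle:z\in\Gamma_t,\ \|z\|\le1\}.$$
Together with (C1) and weak compactness, this shows that $(P_t)$ satisfies the hypothesis of Theorem 2.4. Let $(g_j)$ be the resulting selections, listed so that each occurs infinitely often. Put
$$k_j=\frac{g_j}{1+\|g_j\|},\qquad h=\sum_{j\ge1}2^{-j}k_j,$$
with norms taken pointwise. These are continuous selections of $(P_t)$ of norm at most $1$.

We construct inductively continuous selections $\ell_n$ of $(P_t)$ such that, for every $t$,
$$\|\ell_n(t)-g_n(t)\|\le2/n,\qquad\{x:\langle\ell_j(t),\hat x\rangle<0\text{ for }j\le n\}\ne\emptyset.\tag{4}$$
This will finish the proof. Indeed, the system is then consistent, and $\{\ell_n(t)\}$ is dense in $P_t$, so its cones are the $\Gamma_t$ by the bipolar theorem.

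Given $\ell_1,\dots,\ell_{n-1}$, put
$$O_t=\{x:\langle\ell_j(t),\hat x\rangle<0\text{ for }j<n\},\qquad N_t=\{\ell:\langle\ell,\hat x\rangle\ge0\text{ for all }x\in O_t\}.$$
The set $O_t$ is nonempty, and equals $X$ if $n=1$. Each of its points belongs to $O_{t'}$ for $t'$ near $t$. Hence the $N_t$ are the fibres of a closed set $N$.

Let $\mathcal S$ be the convex set of maps $g_n+(h+k)/n$, where $k$ runs over the continuous selections of $(P_t)$ of norm at most $1$. Any continuous $\ell_n$ with $\ell_n(t)\in\mathcal S(t)\setminus N_t$ for all $t$ is a selection of $(P_t)$ satisfying (4). We check the alternative in Lemma 4.2.

*Suppose that $\Gamma_t$ is not a subspace.* Choose $z=(p,s)\in\Gamma_t$ with $-z\notin\Gamma_t$. Some element of $P_t$ is negative at $z$. Hence so is some $g_j(t)$, so is $h(t)$, and so is every $\ell\in\mathcal S(t)$. For $x\in O_t$ and $r>0$ define $x_r$ by
$$\hat x+rz=(1+rs)\,\hat x_r .$$
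Then $x_r\in O_t$, because $\ell_j(t)\in P_t$ for $j<n$. For each $\ell\in\mathcal S(t)$ we have $\langle\ell,\hat x_r\rangle<0$ when $r$ is large. Thus (α) holds.

*Suppose that $\Gamma_t$ is a subspace.* By (C2), its annihilator $P_t$ has infinite dimension. The span of $\mathcal S(t)$ contains all the $k_j(t)$, so it has infinite dimension too. The set $O_t$ is invariant under translation by the finite-codimensional subspace
$$L=\{v:\langle\ell_j(t),(v,0)\rangle=0\text{ for }j<n\}.$$
An affine function bounded below on a translate of $L$ is constant on it. Hence $N_t\subset L^\perp\times\mathbb R$, and (β) holds.

If no $\Gamma_t$ is a subspace, any member of $\mathcal S$ serves as $\ell_n$. If $T$ has property C, Lemma 4.2 provides $\ell_n$.

(iii) Let $(e_n,e_n^*)$ be a biorthogonal system as in Section 2. For $t=(\tau_n)\in T$ let $C_t$ be the set of $v\in X$ such that, for all $n$,
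$$\langle e_n^*,v\rangle\le0\ \text{ if }\tau_n<1,\qquad\langle e_n^*,v\rangle\ge0\ \text{ if }\tau_n>-1.$$
Put $\Gamma_t=C_t\times\{0\}$. The conditions on $\tau_n$ are open, so (C1) holds. Since $C_t\cap(-C_t)=\{0\}$ and $\dim X=\infty$, (C2) holds as well.

Suppose these are solution cones. By Theorem 3.3, $\Gamma_t=\Gamma(\nabla f_t)$ for a regular family. The functions $\eta_n(t)=\langle\nabla f_t(0),e_n\rangle$ are continuous. If $|\tau_n|=1$, then $\tau_ne_n\in C_t$, so $\tau_n\eta_n(t)\le0$.

Let $\pi$ be the nearest-point projection of $\mathbb R$ onto $[-1,1]$. By Schauder's theorem, the map $t\mapsto(\pi(\tau_n+\eta_n(t)))_n$ has a fixed point $t$. At this point $\eta_n(t)=0$ if $|\tau_n|<1$, and $\tau_n\eta_n(t)\ge0$ if $|\tau_n|=1$. Thus every $\eta_n(t)$ vanishes and $\nabla f_t(0)=0$. This contradicts $\Gamma_t^1=\emptyset$. □

The obstruction in (iii) resembles the continuous fields of infinite-dimensional Hilbert spaces without a nowhere vanishing section found by Dixmier and Douady [9]. We do not determine the exact class of spaces $T$ over which (C1) and (C2) suffice. All the remaining results hold for every metric space $T$.

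**Corollary 4.3.** *A family $(Z_t)$ of nonempty closed convex sets is a solution map if and only if it is weakly closed and satisfies the following condition:*

(R) *if $t_n\to t$, $x_n\in Z_{t_n}$, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup v$, then $v$ belongs to the recession cone of $Z_t$.*

**Proof.** The solution cones must be $\operatorname{cone}(Z_t)$, and these are not subspaces. By Theorem 4.1, $(Z_t)$ is a solution map exactly when they satisfy (C1). Applying (C1) to $\hat x_n$ and to $\hat x_n/\|x_n\|$ gives the two stated conditions.

Conversely, assume these conditions. Let $t_n\to t$, and let $z_n\in\operatorname{cone}(Z_{t_n})$ converge weakly to $(p,s)$. After a perturbation tending to zero in norm, we may write $z_n=s_n\hat x_n$ with $s_n>0$ and $x_n\in Z_{t_n}$. If $s>0$, then $x_n\rightharpoonup p/s$, so $p/s\in Z_t$. If $s=0$ and $p\ne0$, pass to a subsequence with $s_n\|x_n\|\to a\ge\|p\|$. Then (R) applies with $v=p/a$. In all cases $(p,s)\in\operatorname{cone}(Z_t)$. □

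We call $(Z_t)$ *locally bounded* if every parameter has a neighbourhood $W$ with $\bigcup_{t\in W}Z_t$ bounded.

**Corollary 4.4.** *Let $(Z_t)$ be a locally bounded family of closed convex sets, possibly empty, and let $D=\{t:Z_t\ne\emptyset\}$.*

a) *If $\dim X<\infty$, then $(Z_t)$ is a solution map if and only if it is weakly closed and $D$ is open.*

b) *If $\dim X=\infty$, then $(Z_t)$ is a solution map if and only if it is weakly closed.*

**Proof.** Weak closedness is necessary by (C1), so assume it. Then $D$ is closed by local boundedness. If $D$ is empty, a nonzero constant operator realizes the family, so let $D\ne\emptyset$. For $t\in D$ put $\Gamma_t=\operatorname{cone}(Z_t)$. Condition (R) is vacuous, so these cones are weakly closed over $D$.

a) If $D$ is open, let $\Gamma_t$ be a fixed ray in $X\times\{0\}$ for $t\notin D$, and apply Theorem 4.1(ii). Conversely, let $(A_t)$ realize $(Z_t)$, and suppose $t_n\notin D$ and $t_n\to t\in D$. By (C2), $\Gamma(A_{t_n})$ contains a unit vector $(v_n,0)$. By (C1), a cluster point of $(v_n)$ is a nonzero recession direction of the bounded set $Z_t$, which is impossible.

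b) Let $(e_n)$ be a normalized basic sequence, and let $u:[1,\infty)\to X$ be the piecewise affine path with $u(n)=e_n$. Then $\inf_r\|u(r)\|>0$, and $u(r)\rightharpoonup0$ as $r\to\infty$. For $t\notin D$ let $\Gamma_t$ be the ray through $\big(u(1+1/d(t,D)),0\big)$.

To check (C1), it remains to consider $t_n\notin D$ with $t_n\to t$. A weakly convergent sequence on the corresponding rays has bounded coefficients. Its limit lies on the ray $\Gamma_t$ if $t\notin D$, and is $0$ if $t\in D$. No $\Gamma_t$ is a subspace, so Theorem 4.1(ii) applies. □

**Remark 4.5.** Without local boundedness, (C2) can decide the matter. Take $X=\mathbb R$, $T=[-1,1]$ and $Z_0=\emptyset$. The family $Z_t=\{1/|t|\}$, $t\ne0$, is a solution map, with the rays through $(1,|t|)$ as cones. The family $Z_t=\{1/t\}$ is not, because (C1) would force $\Gamma_0=\mathbb R\times\{0\}$.

**Proposition 4.6.** *Let $\dim X=\infty$ and let $\rho:T\to(0,\infty]$ be lower semicontinuous. There is a regular family such that $f_t$ has no minimizer when $\rho(t)=\infty$, and otherwise has exactly one minimizer, of norm $\rho(t)$.*

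**Proof.** The functions
$$\rho_n(t)=(1-2^{-n})\inf_{t'\in T}\{\min(\rho(t'),n)+n\,d(t,t')\},\qquad n\ge1,$$
are continuous and positive, and they increase strictly to $\rho$. Let $(e_n)$ be a normalized basic sequence with closed span $Y$. Put $p_0=0$ and
$$p_n(t)=p_{n-1}(t)+a_n(t)e_n,$$
where $a_n(t)>0$ is chosen so that $\|p_n(t)\|=\rho_n(t)$. This choice exists and is unique, since $a\mapsto\|p_{n-1}(t)+ae_n\|$ is convex, is smaller than $\rho_n(t)$ at $0$, and tends to infinity. Uniqueness and the bound $a_n\le2\rho_n$ show inductively that $a_n$ is continuous.

Extend the coordinate functionals to $e_n^*\in X^*$, and let $(y_j)$ be dense in $Y^\perp$. Consider the equations
$$\langle y_j,x\rangle=0,\qquad\langle e_n^*,x\rangle=a_n(t)\qquad(j,n\ge1),$$
each written as two inequalities. Any finite number of them is solved by $p_n(t)$ for large $n$, so they form a consistent system.

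The full system is solvable exactly when $\sum_na_n(t)e_n$ converges. By bounded completeness this happens exactly when $\rho(t)<\infty$. The sum is then the only solution and has norm $\rho(t)$. Apply Theorem 3.3. □

**Theorem 4.7.** (i) *For every homotopy, $D=\{t:Z_t\neq\emptyset\}$ is an $F_\sigma$ set. If $\Omega$ is bounded and open and $0\notin A_t(\partial\Omega)$ for all $t$, then*
$$G=\{t:\deg(A_t,\Omega,0)=1\}$$
*is both $F_\sigma$ and $G_\delta$. It is closed if $\Omega$ is convex.*

(ii) *If $\dim X=\infty$, these statements are optimal, even for gradients of regular families. Every $F_\sigma$ set occurs as $D$. For each nonempty bounded open $\Omega$, every closed set occurs as $G$. There is a bounded open set $\Omega_0$, depending only on $X$, for which every set that is both $F_\sigma$ and $G_\delta$ occurs as $G$. In this last case each $A_t$ can be taken to have exactly one zero, of norm less than $2$.*

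**Proof.** (i) If $B$ is bounded, closed and convex, then $\{t:Z_t\cap B\ne\emptyset\}$ is closed, by (C1) and weak compactness. Every open set $U\subset X$ is a countable union of closed balls. So $\{t:Z_t\cap U\ne\emptyset\}$ is $F_\sigma$. This covers $D$ and, by Lemma 2.3, $G$.

If $B$ is a closed ball containing $\Omega$, then
$$T\setminus G=\{t:Z_t\cap B=\emptyset\}\cup\{t:Z_t\setminus\overline\Omega\ne\emptyset\},$$
which is $F_\sigma$. If $\Omega$ is convex, then $G=\{t:Z_t\cap\overline\Omega\ne\emptyset\}$ is closed.

(ii) For closed sets $F_1,F_2,\dots$, the function $\nu(t)=\inf\{n:t\in F_n\}$ is lower semicontinuous. Proposition 4.6 with $\rho=\nu$ realizes $D=\bigcup_nF_n$.

For a closed set $G$, fix $a\in\Omega$. Apply Corollary 4.4(b) and Theorem 3.3 with $Z_t=\{a\}$ on $G$ and $Z_t=\emptyset$ elsewhere.

Finally, put
$$\Omega_0=\bigcup_{n=2,4,6,\dots}\Big\{x:\ 2-\frac1{n-1/2}<\|x\|<2-\frac1{n+1/2}\Big\}.$$
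The sphere of radius $2-1/n$ lies in $\Omega_0$ for even $n$, and outside $\overline{\Omega_0}$ for odd $n$. Write $G=\bigcup_nF_{2n}$ and $T\setminus G=\bigcup_nF_{2n-1}$ with all $F_n$ closed. Then $\nu$ is finite, and it is even exactly on $G$. Apply Proposition 4.6 with $\rho=2-1/\nu$, and then Lemma 2.3. □

## 5. Application to convex minimization

A family of proper convex lower semicontinuous functions $f_t$ is *Mosco-continuous* if, whenever $t_n\to t$:

(M1) $x_n\rightharpoonup x$ implies $\liminf f_{t_n}(x_n)\ge f_t(x)$;

(M2) every $x$ is the strong limit of points $x_n$ with $f_{t_n}(x_n)\to f_t(x)$.

By Attouch's theorem [3, Theorem 3.66], the subdifferentials of such a family form a homotopy. Regular families are Mosco-continuous. Theorem 3.3 therefore gives the following.

**Proposition 5.1.** *The maps $t\mapsto\operatorname{argmin}f_t$ of Mosco-continuous families are exactly the solution maps of homotopies. In particular, Corollaries 4.3 and 4.4 characterize those with nonempty values and those that are locally bounded.*

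One might hope to recover invariance by requiring each problem to be well-posed, or by imposing the stronger condition $0\notin\overline{\partial f_t(\partial\Omega)}$ at each parameter. Neither is enough. A locally bounded map $p:T\to X$ with $\operatorname{argmin}f_t=\{p(t)\}$ must be weakly continuous by (C1), and well-posedness adds no constraint.

**Proposition 5.2.** *Let $p:T\to X$ be weakly continuous. There is a Mosco-continuous family of convex $1$-Lipschitz functions $f_t\ge0$ such that $f_t(p(t))=0$ and*
$$\inf\{f_t(x):\|x-p(t)\|\ge\varepsilon\}>0\qquad(t\in T,\ \varepsilon>0).\tag{5}$$

**Proof.** Let $(y_j)$ be dense in the unit sphere of $X^*$. Enumerate the closed balls $B_k$ whose centres $a_k$ lie in a fixed countable dense set and whose radii $r_k$ are positive rationals. The sets $F_k=p^{-1}(B_k)$ are closed. Put $\chi_{kj}(t)=(1-j\,d(t,F_k))_+$, with $\chi_{kj}=0$ if $F_k$ is empty. Define
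$$h_k(t,x)=\sup_j\ \chi_{kj}(t)\Big(\langle y_j,x-a_k\rangle-\max\{r_k,\langle y_j,p(t)-a_k\rangle\}\Big)_+ .$$

Each $h_k(t,\cdot)$ is convex, nonnegative and $1$-Lipschitz, and it vanishes at $p(t)$. Each term of the supremum is continuous along sequences $t_n\to t$, $x_n\rightharpoonup x$. So $h_k$ satisfies (M1).

Moreover $h_k(t,x)\le\operatorname{dist}(x,B_k)$, with equality for $t\in F_k$. Together with (M1), this shows that $h_k(\cdot,x)$ is continuous at the points of $F_k$. It is also continuous at the other points, since near each of them only finitely many $\chi_{kj}$ are nonzero.

Let $f_t=\sum_{k\ge1}2^{-k}h_k(t,\cdot)$. Fatou's lemma gives (M1). If $t_n\to t$, the bounds $h_k(t_n,x)\le\|x-p(t_n)\|$ are uniform in $k$ and $n$, so $f_{t_n}(x)\to f_t(x)$. This gives (M2).

Given $t$ and $\varepsilon$, choose $k$ with $p(t)\in B_k$ and $r_k\le\varepsilon/4$. Then $f_t(x)\ge2^{-k}\varepsilon/2$ whenever $\|x-p(t)\|\ge\varepsilon$. □

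**Corollary 5.3.** *Let $\dim X=\infty$, and let $G\subset T$ be both $F_\sigma$ and $G_\delta$. There is a Mosco-continuous family of convex $1$-Lipschitz functions, each well-posed in the sense of (5), such that $0\notin\overline{\partial f_t(\partial\Omega_0)}$ for every $t$ and $t\mapsto\deg(\partial f_t,\Omega_0,0)$ is the characteristic function of $G$.*

**Proof.** Let $p(t)$ be the unique zero provided by Theorem 4.7(ii). The map $p$ is bounded and its values form a weakly closed family, so it is weakly continuous. Take $(f_t)$ from Proposition 5.2. Lemma 2.3 gives the value of the degree.

For $x\in\partial\Omega_0$ and $y\in\partial f_t(x)$ we have
$$f_t(x)\le\langle y,x-p(t)\rangle\le4\|y\|.$$
Since $\operatorname{dist}(p(t),\partial\Omega_0)>0$, (5) bounds the left-hand side below by a positive number depending only on $t$. □
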